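# On the Worst Fortune in the Gambler's Problem

Claude

*Autonomous unpublished manuscript*

## 1 The Gambler's Problem with a Linear Benchmark

In the Gambler's problem of Sutton and Barto [SB18], a player holds a fraction $s$ of a target and makes even-money bets until the target is reached or the money is gone. With a fair coin and no discounting, the fortune $s$ is worth exactly $s$. When the coin favors the house, it is worth a smaller amount $v(s)$. Which fortune loses the most, and what kind of number is the loss? Corollary 11 of [GP19] states without proof that this fortune is $2/3$. We show that it never is. In the undiscounted game with any rational bias, the worst fortune and its loss are given by explicit series, and the two numbers are algebraically independent.

The MDP has states $s\in[0,1]$ and bets $0<a\le\min(s,1-s)$. The next state is $s-a$ with probability $p\in(1/2,1)$ and $s+a$ otherwise. The terminal values are $v(0)=0$ and $v(1)=1$, and the discount factor is $0<\gamma\le1$. Bold play is optimal [DS65, Klu77]. Put $\alpha=(1-p)\gamma$ and $r=p/(1-p)$. For $s<1$, let $n_1<n_2<\cdots$ be the positions of the ones in the binary expansion of $s$, taken to terminate when possible. The formula of [GP19, Theorem 1] and [WLLC20] then reads

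$$s=\sum_k2^{-n_k},\qquad v(s)=\sum_k r^{k-1}\alpha^{n_k}.\tag{1}$$

We compare $v(s)$ with a benchmark $\lambda s$, where $\lambda>0$, and set

$$\tau=\frac{\log r}{\log(1/(2\alpha))},\qquad \phi=\log_r\frac{\lambda p\gamma}{1-\alpha}.$$

Note that $\tau>1$ exactly when $p\gamma>1/2$.

**Theorem 1.** *Let $p\gamma>1/2$, and let $\lambda>0$ be any real number.*

*(a) The maximizers of $\lambda s-v(s)$ on $[0,1]$ are exactly the numbers*

$$s=\sum_{k\ge1}2^{-\max(k,m_k)},\qquad m_k\in\mathbb Z,\quad (k-\phi)\tau-1\le m_k\le(k-\phi)\tau .$$

*(b) If $p$ and $\gamma$ are algebraic and $\tau$ is irrational, then $s$ and $v(s)$ are algebraically independent over $\mathbb Q$ for every maximizer $s$.*

For the textbook parameters $p=0.6$ and $\gamma=\lambda=1$, the worst fortune is $0.667318\ldots$ and its loss is $0.140373\ldots$. The loss at $2/3$ is $0.140350\ldots$, so the difference is invisible in a plot. Section 2 treats the remaining parameters and nonlinear benchmarks. It also deduces that the lower growth constant of the Ulam–Warburton cellular automaton is transcendental.

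Part (a) is elementary, because the positions $n_k$ can be optimized separately. For irrational $\tau$ the resulting digits are eventually Sturmian. Related extremal problems were solved for the Takagi function by Kahane [Kah59] and for the Takagi class by Han and Schied [HS20]. Sturmian optimizers are also familiar in ergodic optimization [Bou00].

Part (b) is the main work. At a maximizer, both series in (1) are essentially values of a Hecke–Mahler series. Each is known to be transcendental: $s$ by Ferenczi and Mauduit [FM97], and $v(s)$ by Bugeaud and Laurent [BL22], who extend Loxton and van der Poorten [LP77]; see also [LOW24]. This does not decide even whether $s-v(s)$ is irrational. The algebraic independence results known to us assume that the slope is quadratic [Mas99, Pel04] or has unbounded partial quotients [NST92]. Our slope is transcendental by the Gelfond–Schneider theorem, and boundedness of its partial quotients is unknown even for $\tau=\log_23$.

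Claim 2 needs no hypothesis on the continued fraction. Its proof uses three independent tools, Claims 3–5, which follow it. Passing to a limit along the continued fraction is an idea from [LP77], and Case 1 follows Nishioka's use of Evertse's theorem [Nis89].

Throughout, $K\subset\mathbb R$ is a number field and $h$ is the absolute logarithmic height. We use the standard bounds

$$\big|\log|a|\big|\le[K:\mathbb Q]\,h(a)\quad(a\in K^*),\qquad h(F(a_1,\dots,a_m))\le D\sum_ih(a_i)+O_F(1).\tag{2}$$

Here $F$ is a polynomial over $K$ of degree at most $D$ in each variable. If $F$ has integer coefficients, the last term is at most the logarithm of the sum of their absolute values.

**Claim 2.** *Let $\tau>0$ be irrational and $\sigma$ real. Let $(x_1,y_1)\ne(x_2,y_2)$ be pairs of positive algebraic numbers with $x_1,x_2\neq1$ and $x_1^\tau y_1=x_2^\tau y_2=R<1$. Then the two numbers*

$$H_i=\sum_{k\ge1}x_i^{\lfloor k\tau+\sigma\rfloor}y_i^k,\qquad i=1,2,$$

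*are algebraically independent over $\mathbb Q$.*

*Proof.* Let $K=\mathbb Q(x_1,y_1,x_2,y_2)$. For $w=(n,k)\in\mathbb Z^2$, write $k(w)=k$ and

$$\ell(w)=k\tau-n,\qquad\chi_i(w)=x_i^ny_i^k=R^kx_i^{-\ell(w)},\qquad\psi(w)=\frac{\chi_2(w)}{\chi_1(w)}=\Big(\frac{x_1}{x_2}\Big)^{\ell(w)}.$$

The hypotheses force $x_1\ne x_2$, so $\psi$ is an injective homomorphism with torsion-free image. The logarithmic embedding of a finitely generated subgroup of $K^*$ has discrete image and torsion kernel. Hence

$$h(\psi(w))\gg\|w\|.\tag{3}$$

With $J=[-\sigma,1-\sigma)$, the number $H_i$ is the sum of $\chi_i(w)$ over all $w$ with $k(w)\ge1$ and $\ell(w)\in J$.

Let $P_j/Q_j$ be the convergents of $\tau$, with $j$ large. Put $e_j=(P_j,Q_j)$, $\delta_j=\ell(e_j)$ and $\eta_j=-\delta_{j+1}/\delta_j\in(0,1)$. Let $I_j$ be the interval between $-\sigma$ and $-\sigma+\delta_j$, closed on the left and open on the right.

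The vectors $e_j,e_{j+1}$ form a basis of $\mathbb Z^2$, and each coset of $\mathbb Ze_j$ contains exactly one point with $\ell\in I_j$. These points can therefore be listed as

$$u_l=u_0+l\,e_{j+1}+b_l\,e_j,\qquad l\in\mathbb Z,$$

where $u_l$ and $b_l$ depend on $j$. Since $I_j$ is half-open of length $|\delta_j|$, we have $|b_l-l\eta_j|<1$ and $|b_{l+1}-b_l-\eta_j|<1$. Thus $b_{l+1}-b_l\in\{0,1\}$, and $k(u_l)$ increases in steps of $Q_{j+1}$ or $Q_{j+1}+Q_j$. Choose $u_0$ to be the first point with $k(u_0)>Q_j$. Then $k(u_0)<k(u_1)\le5Q_{j+1}$.

Multiplying $H_i$ by $\chi_i(e_j)$ translates its index set by $e_j$. Since $\mathbf 1_J-\mathbf 1_{J+\delta_j}=\pm(\mathbf 1_{I_j}-\mathbf 1_{I_j+1})$, we obtain

$$(1-\chi_i(e_j))H_i=\sum_{k=1}^{Q_j}x_i^{\lfloor k\tau+\sigma\rfloor}y_i^k\ \pm\ (1-x_i^{-1})\sum_{l\ge0}\chi_i(u_l).$$

As $\chi_i(e_j)\to0$, we may divide and write

$$H_i=A_{i,j}+B_{i,j}\sum_{l\ge0}\chi_i(u_l),\tag{4}$$

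where $A_{i,j}\in K$ and $B_{i,j}\in K^*$ have height $O(Q_j)$. Suppose now that $\Pi(H_1,H_2)=0$ for a nonzero polynomial $\Pi$ over $\mathbb Q$.

**Case 1: the partial quotients of $\tau$ are unbounded.** Pass to a subsequence on which $Q_{j+1}/Q_j\to\infty$, and on which $k(u_0)/Q_j$ either tends to infinity or is bounded. In the first event put $u=u_0$. In the second, absorb the term $l=0$ into $A_{i,j}$, which keeps its height $O(Q_j)$, and put $u=u_1$. In both events $\kappa=k(u)$ satisfies $\kappa/Q_j\to\infty$ and $\kappa\le5Q_{j+1}$, and

$$H_i=A_{i,j}+B_{i,j}\,\chi_i(u)\big(1+O(R^{\kappa/5})\big),\qquad\chi_i(u)\asymp R^\kappa.$$

Expand

$$\Pi(A_{1,j}+B_{1,j}X_1,\ A_{2,j}+B_{2,j}X_2)=\sum_\mu c_\mu X^\mu.$$

This polynomial is nonzero, and its coefficients have height $O(Q_j)=o(\kappa)$. On a further subsequence its support is fixed. Let $d$ be the least total degree in the support. From $\Pi(H_1,H_2)=0$ and (2) we get

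$$\Big|\sum_{|\mu|=d}c_\mu\,\chi_1(u)^{\mu_1}\chi_2(u)^{\mu_2}\Big|\le R^{(d+1/5)\kappa}e^{o(\kappa)}.$$

The ratio of two different monomials in this sum is $\psi(u)$ raised to a nonzero integer power. It has height $\gg\kappa$ by (3). Claim 3 therefore bounds the sum below by $R^{d\kappa}e^{-o(\kappa)}$, a contradiction.

**Case 2: the partial quotients $a_j$ are bounded.** Now $Q_{j+1}=O(Q_j)$. Recall that

$$Q_j/Q_{j+1}=[0;a_{j+1},a_j,\dots,a_1],\qquad\eta_j=[0;a_{j+2},a_{j+3},\dots].$$

By a diagonal argument, pass to a subsequence on which each entry of these two continued fractions, and each $b_l$, is eventually constant. Then $Q_j/Q_{j+1}\to\xi$ and $\eta_j\to\eta$. Both limits have infinite continued fractions, so both are irrational.

The series $G_j(X,Y)=\sum_{l\ge0}X^{b_l}Y^l$ converge coefficientwise to a series $G$ of the same form, whose exponents satisfy $|b_l-l\eta|\le1$. By Claim 5, $f_1=G(Z_1,Z_2)$ and $f_2=G(Z_3,Z_4)$ are algebraically independent over $K(Z)$. Put

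$$z_j=\big(\chi_1(e_j),\chi_1(e_{j+1}),\chi_2(e_j),\chi_2(e_{j+1})\big),\qquad g_{i,j}=G_j\big(\chi_i(e_j),\chi_i(e_{j+1})\big).$$

We verify the conditions of Claim 4. The coordinates of $z_j$ have height $O(Q_j)$ and size $O(R^{Q_j})$, which gives (i). Any fixed number of initial terms of $G_j$ and $G$ eventually agree, which gives (iii).

For (ii), fix $\nu\in\mathbb Z^4\setminus\{0\}$. Then

$$\log z_j^\nu=\big((\nu_1+\nu_3)Q_j+(\nu_2+\nu_4)Q_{j+1}\big)\log R+O(1).$$

If $(\nu_1+\nu_3,\nu_2+\nu_4)\neq(0,0)$, the irrationality of $\xi$ and (2) give $h(z_j^\nu)\gg Q_j$. Otherwise $z_j^\nu=\psi(\nu_3e_j+\nu_4e_{j+1})$ with $(\nu_3,\nu_4)\ne(0,0)$, and the same bound follows from (3) and the irrationality of $\xi$. By Claim 3, a fixed nonzero polynomial is therefore nonzero at $z_j$ for all large $j$. This is (ii).

By (4), the polynomial

$$\Pi_j(X_1,X_2)=\Pi\big(A_{1,j}+B_{1,j}\chi_1(u_0)X_1,\ A_{2,j}+B_{2,j}\chi_2(u_0)X_2\big)$$

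vanishes at $(g_{1,j},g_{2,j})$. It is nonzero, has bounded degree, and has coefficients of height $O(Q_j)$. This contradicts Claim 4. □

**Claim 3.** *Let $\Gamma\subset K^*$ be a finitely generated group, and let $M_j\to\infty$. For $1\le\mu\le m$, let $a_{\mu,j}\in\Gamma$ and $c_{\mu,j}\in K^*$ satisfy*

$$h(a_{\mu,j})=O(M_j),\qquad h(c_{\mu,j})=o(M_j),\qquad h(a_{\mu,j}/a_{\nu,j})\gg M_j\quad(\mu\ne\nu).$$

*Then, for large $j$,*

$$\Big|\sum_\mu c_{\mu,j}a_{\mu,j}\Big|\ge e^{-o(M_j)}\max_\mu|a_{\mu,j}|.$$

*Proof.* This is a standard consequence of the following theorem of Evertse [Eve84, Theorem 2]. Let $S$ be a finite set of places of $K$ containing the infinite ones, with absolute values normalized for the product formula. Let $\emptyset\ne S'\subseteq S$ and $\epsilon>0$. If $\omega_1,\dots,\omega_m\in K$ are algebraic integers with no vanishing nonempty subsum, then

$$\Big(\prod_\mu\prod_{\mathfrak p\in S}|\omega_\mu|_{\mathfrak p}\Big)\prod_{\mathfrak p\in S'}\Big|\sum_\mu\omega_\mu\Big|_{\mathfrak p}\ \ge\ C\,\|\omega\|^{-\epsilon}\prod_{\mathfrak p\in S'}\max_\mu|\omega_\mu|_{\mathfrak p}.\tag{5}$$

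Here $\|\omega\|$ is the largest modulus of a conjugate of any $\omega_\mu$, and $C>0$ depends only on $K,S,m,\epsilon$.

Let $S$ consist of the infinite places and all places above finitely many rational primes, chosen so that $\Gamma$ consists of $S$-units. Put $\omega_\mu=d_jc_{\mu,j}a_{\mu,j}$, where $d_j$ is the product of the least denominators of all the $a_{\nu,j}$ and $c_{\nu,j}$. Each $\omega_\mu$ is an algebraic integer, and is an $S$-unit times a number of height $o(M_j)$. So the first factor in (5) is $e^{o(M_j)}$. Also $\log\|\omega\|=O(M_j)$, and $\epsilon$ is arbitrary.

Suppose that a subsum vanishes for infinitely many $j$. Passing to a subsequence and relabeling, let $\omega_1+\dots+\omega_l=0$ be a minimal one. Apply (5) to $\omega_2,\dots,\omega_l$ with $S'=S$. Their sum is $-\omega_1$, so

$$\prod_{\mathfrak p\in S}\max_{2\le\mu\le l}|\omega_\mu|_{\mathfrak p}\le e^{o(M_j)}.$$

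Including $\omega_1$ in the maximum costs only a constant factor. Since the $\omega_\mu$ are integral, this gives $h(\omega_1/\omega_2)=o(M_j)$, contrary to the hypotheses. Thus no subsum vanishes for large $j$. Now apply (5) with $S'$ consisting of the given real place. □

The next claim is a form of Mahler's method that needs no functional equation. Treating the coefficients of a relation as extra variables is classical [Nis96], and related arguments appear in [CZ05, AF23]. By keeping only a transcendence basis of those coefficients, we need nonvanishing only for polynomials.

**Claim 4.** *Let $Z=(Z_1,\dots,Z_4)$. Let $f_1,f_2\in K[[Z]]$ converge near $0$ and be algebraically independent over $K(Z)$. Let $Q_j\to\infty$, $z_j\in K^4$ and $g_j=(g_{1,j},g_{2,j})\in\mathbb R^2$. Assume that:*

*(i) the coordinates of $z_j$ have height $O(Q_j)$, and $\|z_j\|\le e^{-cQ_j}$ for some $c>0$ and all large $j$;*

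*(ii) every nonzero polynomial in $K[Z]$ is nonzero at $z_j$ for all large $j$;*

*(iii) $g_{i,j}-f_i(z_j)=O(e^{-LQ_j})$ for every fixed $L$.*

*If $\Pi_j\in K[X_1,X_2]$ are nonzero polynomials of bounded degree with coefficients of height $O(Q_j)$, then $\Pi_j(g_j)\ne0$ for all large $j$.*

*Proof.* Otherwise we may assume that $\Pi_j(g_j)=0$ for all $j$. Fix a nonprincipal ultrafilter on the indices, and say "almost all $j$" for a set belonging to it. Real sequences, identified when they agree for almost all $j$, form a field containing $K$. By (ii), the four coordinates of $z=(z_j)$ are algebraically independent over $K$ in this field.

The finitely many coefficient sequences of $(\Pi_j)$ generate an extension of $K(z)$. Choose a transcendence basis $t=(t^{(1)},\dots,t^{(e)})$ of this extension from among them, where $e=0$ is allowed. The two coordinates of $g=(g_j)$ satisfy a nonzero polynomial over the extension. Hence $K(z,t,g)$ has transcendence degree at most $e+5$ over $K$. There is thus a fixed nonzero polynomial $W$ over $K$ with $W(z_j,t_j,g_j)=0$ for almost all $j$.

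With new variables $T=(T_1,\dots,T_e)$, put

$$\Psi(Z,T)=W(Z,T,f_1(Z),f_2(Z)).$$

This series is nonzero by the independence of $f_1,f_2$. Let $d$ be its degree in $T$ and $\rho$ its order of vanishing in $Z$. By (iii) and (2), along almost all $j$,

$$\Psi(z_j,t_j)=O(e^{-LQ_j})\quad\text{for every fixed }L.\tag{6}$$

Choose $C$ so that $[K:\mathbb Q]$ times the sum of the heights of the coordinates of $(z_j,t_j)$ is at most $CQ_j$. Fix an integer $M>\max(1,2C/c)$.

Let $E(m,n)$ be the space of polynomials over $K$ of total degree less than $m$ in $Z$ and at most $n$ in $T$. Its dimension is $\binom{m+3}{4}\binom{n+e}{e}$. Multiplying by $\Psi$ and discarding terms of $Z$-degree at least $MD$ defines a linear map

$$E(MD-\rho,\,N-d)\longrightarrow E(MD,\,N).$$

This map is injective, because orders of vanishing add. As $D\to\infty$,

$$\frac{\dim E(MD-\rho,N-d)+\dim E(D,N)}{\dim E(MD,N)}\longrightarrow\frac{\binom{N-d+e}{e}}{\binom{N+e}{e}}+M^{-4}.$$

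Fix $N$ so large that the limit exceeds $1$, and then $D\ge N$ so large that the ratio does. The image of the map then meets $E(D,N)$ nontrivially. We obtain a nonzero $F\in E(D,N)$ and a polynomial $U$ such that $F-U\Psi$ has $Z$-order at least $MD$ and $T$-degree at most $N$.

By (i), (2) and (6), for almost all $j$,

$$|F(z_j,t_j)|\ll e^{-cMDQ_j+CDQ_j}.$$

The coordinates of $(z,t)$ are algebraically independent over $K$, so $F(z_j,t_j)\ne0$ for almost all $j$. Then (2) gives

$$|F(z_j,t_j)|\gg e^{-CDQ_j}.$$

Since $cM>2C$, the two bounds are incompatible as $j\to\infty$. □

**Claim 5.** *Let $b_0=0$ and $b_{l+1}-b_l\in\{0,1\}$, and suppose that $b_l/l$ has an irrational limit. Put $G(X,Y)=\sum_{l\ge0}X^{b_l}Y^l$. Then $G(Z_1,Z_2)$ and $G(Z_3,Z_4)$ are algebraically independent over $K(Z)$.*

*Proof.* Suppose that $G$ is algebraic over $K(X,Y)$, and hence over $\mathbb Q(X,Y)$. Remove all factors $X+1$ from a polynomial equation for $G$, and set $X=-1$. This shows that $\sum_l(-1)^{b_l}Y^l$ is algebraic.

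By Fatou's theorem [Fat06], an algebraic power series with integer coefficients that converges in the open unit disk is rational. So the signs $(-1)^{b_l}$ eventually satisfy a linear recurrence. As they take finitely many values, they are eventually periodic. The differences $b_{l+1}-b_l$ are then eventually periodic too, which contradicts the irrational limit.

Thus the monomials in $X,Y,G$ are linearly independent over $K$. Products of two linearly independent families of series in disjoint variables are linearly independent, which proves the claim. □

*Proof of Theorem 1.* Put $F_k(n)=\lambda2^{-n}-r^{k-1}\alpha^n$ and $F_k(\infty)=0$. Set $n_k=\infty$ when $s$ has fewer than $k$ ones. For $s<1$, equation (1) gives

$$\lambda s-v(s)=\sum_{k\ge1}F_k(n_k),\qquad n_k\ge k.$$

Since $2\alpha=r^{-1/\tau}$,

$$F_k(n)-F_k(n-1)=\lambda2^{-n}\big(r^{\,k-\phi-n/\tau}-1\big).\tag{7}$$

This difference has the sign of $(k-\phi)\tau-n$. In particular, $F_k$ eventually decreases strictly to $0$. Its maximizers on $\{k,k+1,\dots,\infty\}$ are therefore exactly the numbers $\max(k,m_k)$ in the statement.

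These separate choices are always compatible. Indeed, $\tau>1$ gives

$$m_{k+1}\ge(k+1-\phi)\tau-1>(k-\phi)\tau\ge m_k,$$

and also $m_k-k\to\infty$. So every choice is the binary expansion, with infinitely many zeros, of some $s<1$.

At $s=1$ the objective is $\lambda-1\le\lambda-\alpha/(1-p\gamma)=\sum_kF_k(k)$. This is not maximal, because $n=k$ does not maximize $F_k$ for large $k$. Part (a) follows.

If $\tau$ is irrational, $(k-\phi)\tau$ is an integer for at most one $k$. Every maximizer then has $n_k=\lfloor k\tau-\phi\tau\rfloor$ for all large $k$. Apply Claim 2 with

$$\sigma=-\phi\tau,\qquad(x_1,y_1)=(1/2,1),\qquad(x_2,y_2)=(\alpha,r).$$

Its hypotheses hold because $\alpha<1/2$ and $\alpha^\tau r=2^{-\tau}$. By (1), both $s-H_1$ and $rv(s)-H_2$ are algebraic. Part (b) follows. □

For $\gamma=1$, $v$ is the distribution function of a number whose binary digits are independent and equal $1$ with probability $p$. It is continuous and satisfies $v(s)\le s$. The largest loss is thus the Kolmogorov distance between this law and the uniform law.

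**Corollary 6.** *Let $\gamma=1$ and let $p\in(1/2,1)$ be rational. Then $s-v(s)$ has a unique maximizer. This maximizer and the maximum are*

$$s^*=\sum_{k\ge1}2^{-\lfloor k\tau\rfloor},\qquad\Delta=\sum_{k\ge1}\Big(2^{-\lfloor k\tau\rfloor}-r^{k-1}(1-p)^{\lfloor k\tau\rfloor}\Big),$$

*and they are algebraically independent.*

*Proof.* Here $\phi=0$, so we only need $\tau$ to be irrational. If $\tau=b/a$ with integers $b>a>0$, then $(2p)^a(2-2p)^{b-a}=1$. Since $1<2p<2$, some prime divides the denominator of $2p$. Both factors have negative valuation at that prime, which is impossible. □

**Corollary 7.** *Under the hypotheses of Theorem 1(a), $2/3$ is never a maximizer. For $\gamma=\lambda=1$, the maximizers tend to $2/3$ as $p\downarrow1/2$.*

*Proof.* The inequality $4\gamma^2p(1-p)<1$ gives $\tau<2$. So the ones in a maximizer have density $1/\tau>1/2$, whereas $2/3=0.1010\ldots_{(2)}$. In the stated limit $\tau\to2$ from below, so each fixed $n_k$ eventually equals $2k-1$. □

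## 2 Convex Benchmarks for the Gambler's Problem

Theorem 1 places no arithmetic condition on $\lambda$. It therefore applies wherever a convex function touches $v$ from below, even if the slope there is unknown.

**Corollary 8.** *Let $p,\gamma$ be algebraic, with $p\gamma>1/2$ and $\tau$ irrational. Let $g:[0,1]\to\mathbb R$ be convex. If $g-v$ attains its maximum at $s\in(0,1)$, then $s$ and $v(s)$ are algebraically independent.*

*Proof.* Let $\lambda$ be a subgradient of $g$ at $s$. For every $t\in[0,1]$,

$$v(t)-v(s)\ge g(t)-g(s)\ge\lambda(t-s).$$

Taking $t=0$ shows that $\lambda>0$. Thus $s$ maximizes $\lambda t-v(t)$, and Theorem 1 applies. □

A quadratic benchmark gives an application outside gambling. The Ulam–Warburton automaton starts with one live cell of the square grid. A cell comes alive, permanently, when exactly one of its four neighbors is alive. The number of live cells in generation $n$ is

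$$U(n)=\frac43\sum_{i=0}^{n-1}3^{\operatorname{wt}(i)}-\frac13,$$

where $\operatorname{wt}$ is the binary digit sum [APS10].

**Corollary 9.** *The constant $\liminf_{n\to\infty}U(n)/n^2=0.90261\ldots$ is transcendental.*

*Proof.* Take $p=3/4$ and $\gamma=1$, so that $\tau=\log_23$. For $n\le2^m$ we have $v(n/2^m)=4^{-m}\sum_{i<n}3^{\operatorname{wt}(i)}$. By continuity, the constant equals $4c/3$, where

$$c=\min_{1/2\le t\le1}v(t)/t^2.$$

The ratio equals $1$ at both endpoints and $7/9$ at $t=3/4$. So the minimum is attained at an interior point $s$. Since $v(t/2)=v(t)/4$, the inequality $v(t)\ge ct^2$ holds on all of $[0,1]$, with equality at $s$. Corollary 8 with $g(t)=ct^2$ shows that $c=v(s)/s^2$ is transcendental. □

Finally, we return to the benchmark $s$ and settle the parameters excluded from Theorem 1(b).

**Corollary 10.** *Let $\Delta=\sup_{0\le s\le1}(s-v(s))$.*

- *If $p\gamma\le1/2$, then $\Delta=(1-\gamma)/(1-p\gamma)$, and the supremum is not attained.*
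- *If $p\gamma>1/2$ and $\tau=b/a$ in lowest terms, then $\Delta\in\mathbb Q(p,\gamma)$. If also $\gamma=1$, the maximizers form a Cantor set of Hausdorff dimension $1/b$.*

*For algebraic $p$ and $\gamma$, the loss $\Delta$ is thus transcendental if and only if $p\gamma>1/2$ and $\tau$ is irrational.*

*Proof.* In the first case $\tau\le1$ and $\gamma<1$. With $\lambda=1$,

$$(1-\phi)\tau=\frac{\log((1-\alpha)/\alpha)}{\log(1/(2\alpha))}<2,$$

because $4\alpha(1-\alpha)<1$. Hence $(k-\phi)\tau<k+1$, and by (7) each $F_k$ is strictly decreasing on $n\ge k$. Every $s<1$ has some $n_k>k$, so its loss is strictly less than

$$\sum_kF_k(k)=\frac{1-\gamma}{1-p\gamma}.$$

This value is approached along $s=1-2^{-m}$, while the loss at $s=1$ is zero.

In the second case, choose $m_k=\lfloor(k-\phi)\tau\rfloor$. Then $n_{k+a}=n_k+b$ for large $k$. Both series in (1) reduce to finitely many geometric series, so $\Delta\in\mathbb Q(p,\gamma)$.

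If also $\gamma=1$, then $\phi=0$, and the only free choices are $n_{al}\in\{bl-1,bl\}$ for $l\ge1$. The maximizers form a translate of

$$\Big\{\sum_{l\ge1}\epsilon_l2^{-bl}:\epsilon_l\in\{0,1\}\Big\},$$

which has dimension $1/b$. The last assertion now follows from Theorem 1(b). □
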